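# Near-Optimal Sketches and Sparsifiers for Reward-Agnostic Planning in Large Markov Decision Processes

Claude

*Autonomous unpublished manuscript*

## Abstract

An agent often has to summarize the dynamics of a Markov decision process (MDP) before it learns its reward. We ask how small the summary can be if it must give the optimal value of the start state within $\epsilon$, however large the state space is. With $A$ actions and discount $\gamma=e^{-\lambda}$, simple examples force about $\epsilon^{-p_*}$ stored states, where $p_*=\max\{2,\ln A/\lambda\}$. Known upper bounds exceed this exponent by a factor that diverges as $\gamma\to1$. We construct a sketch with exponent $p_*(1+O(\ln\ln(4A)/\ln(4A)))$, uniformly in $\gamma$. The correction is necessary: for fixed $\gamma$ and large $A$, the optimal exponent over all encodings is $(\ln A+\Theta(\ln\ln A))/\lambda$. If the summary must itself be a sparse MDP, the optimal size is instead $\exp((1+o(1))\ln^2(1/\epsilon)/\lambda)$. Sparse sampling is therefore asymptotically optimal among sparsifiers, and superpolynomially larger than the best sketch.

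## 1. Introduction

**1) Background and Motivations:** In task-agnostic reinforcement learning (Zhang et al., 2020) and in transfer across tasks (Barreto et al., 2017), an agent summarizes its environment first and receives its reward later. In a tabular MDP it suffices to keep some sampled successors of every state-action pair (Azar et al., 2013; Sidford et al., 2018), but this summary grows linearly with the number of states.

Kearns, Mansour and Ng (2002) showed that, for a given start state, a sampled look-ahead tree removes this dependence. Write $H=1/(1-\gamma)$ and $L=\ln(1/\epsilon)$. Their tree has $\exp(O(HL\ln(AH/\epsilon)))$ nodes, while their lower-bound argument gives $\exp(\Omega(HL\ln A))$. To our knowledge, two questions have remained open.

1. *The horizon gap.* Multilevel Monte Carlo makes the size polynomial in $1/\epsilon$ (Beck et al., 2023), with an exponent of order $H\ln(AH)$. For two actions and fixed accuracy, this still leaves $H^{O(H)}$ against $2^{\Omega(H)}$.
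2. *The price of keeping a model.* A multilevel estimator subtracts estimates from one another, so it is not the value of a smaller MDP. It was unknown whether a well-chosen sparse MDP could be equally small.

> **(Q)** How small can a reward-independent summary of an MDP be, and how much larger must it be if it is itself an MDP?

**2) Technical Challenges:**

1. Maximization does not commute with averaging. The resulting bias accumulates over about $H$ steps, and suppressing it by sampling costs a factor polynomial in $H$ at every step.
2. Randomized debiasing removes this bias, but its usual analysis needs more moments of the input than it guarantees for the output. That loss compounds under nesting.
3. Lower bounds cannot assume that the summary consists of independent samples. An encoder that knows the kernel may store arbitrary bits, or choose and reweight transitions at will.

**3) Our Contributions:**

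- We give a sketch whose exponent is within an absolute constant factor of optimal for all $A$ and $\gamma$. The factor tends to one as $A\to\infty$ (Theorem 5.1). The sketch needs only a simulator, so it also closes the horizon gap for ordinary planning.
- We prove lower bounds for arbitrary encodings. For fixed $\gamma$ and large $A$, they match the leading term of the exponent and the order of the second term (Theorem 5.2).
- We determine the logarithm of the optimal sparsifier size, including its leading constant. Up to a factor of two, the same bound holds for every summary whose prediction is convex and monotone in the reward (Theorem 5.3).

## 2. Related Work

**1) Planning and Sparsification:** The exponent $p_*$ is optimal for planning over open-loop action sequences (Bubeck and Munos, 2010). Optimistic closed-loop planners obtain polynomial bounds from finite branching or instance-dependent quantities (Grill et al., 2016; Jonsson et al., 2020). Shapiro and Nemirovski (2005) discuss the growth of sampled scenario trees, whereas Theorem 5.3 covers every way of choosing a tree. Our per-reward guarantee follows the "for each" notion of graph sketching (Andoni et al., 2016).

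**2) Multilevel and Unbiased Estimation:** The closest result for unregularized MDPs is the multilevel fixed-point scheme of Beck et al. (2023), which builds on multilevel Monte Carlo (Giles, 2008). Its sample multiplier per level is polynomial in $A$ and $H$, which by our accounting gives the exponent quoted above.

For a fixed entropy regularization, Grill et al. (2019) linearize the soft maximum at a rough estimate. Meunier et al. (2025) combine multilevel iteration with the randomized debiasing of Rhee and Glynn (2015) and Blanchet and Glynn (2015). Syed and Wang (2023) nest such debiasing to a fixed depth. We use all of these ideas. We add median-of-means linearization points, which stop the loss of moments, and a temperature schedule whose cost per level does not depend on $H$.

Our reduction from bits to reward queries uses the density-restoring partition of Göös, Pitassi and Watson (2017).

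## 3. Problem Formulation and Preliminaries

### 3.1 Problem Formulation

**1) System Model:** An MDP has $S$ states, $A\ge2$ actions, a kernel $P$, a start state $s_0$, and a discount $\gamma=e^{-\lambda}\in(0,1)$. For a reward $r$ with values in $[0,1]$, the normalized optimal value $V_r\in[0,1]$ solves
$$V_r(s)=\max_a\{(1-\gamma)r(s,a)+\gamma (PV_r)(s,a)\}.$$
Throughout, $L=\ln(1/\epsilon)$, $\ell=\ln(4A)>2$ and $p_*=\max\{2,\ln A/\lambda\}$. The letters $c,C$ denote positive absolute constants that may change between lines.

**2) Problem Statement:** A random estimate $\hat F(r)$ is *$\epsilon$-accurate* if $\mathbb E|\hat F(r)-V_r(s_0)|\le\epsilon$ for every $r$.

**Definition 3.1 (Sketch).** An encoder maps $(P,s_0)$ to $B$ bits. A decoder maps these bits and $r$ to a number in $[0,1]$. The two share randomness. Let $B(S,\epsilon)$ be the least $B$ for which the output can be made $\epsilon$-accurate on all $S$-state MDPs. Define
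$$N(\epsilon)=\sup_{S\ge2}\frac{B(S,\epsilon)}{\log_2S},\qquad \underline p=\liminf_{\epsilon\to0}\frac{\ln N(\epsilon)}{L},\qquad \overline p=\limsup_{\epsilon\to0}\frac{\ln N(\epsilon)}{L}.$$
Thus $N(\epsilon)$ measures memory in units of one state name.

**Definition 3.2 (Sparsifier and Convex Model).** A *sparsifier* is a random finite MDP with the same actions and discount. Apart from a zero-reward sink, each of its states is labeled by an original state and inherits that state's rewards. Its start state is labeled $s_0$. From label $s$, action $a$ may lead only to the sink or to labels in the support of $P(\cdot\mid s,a)$. Its estimate is its optimal value, and its size is its number of distinct labels.

A *convex model* of size $n$ is a random function $\hat F(r)$ that is convex, is nondecreasing, and depends on the rewards of at most $n$ states.

Let $N_{\rm sp}(\epsilon)$ and $N_{\rm cvx}(\epsilon)$ be the least sizes that allow $\epsilon$-accuracy for every finite MDP.

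Sparsifiers include empirical MDPs and reweighted scenario trees. Every sparsifier is a convex model, because its optimal value is a maximum of nonnegative linear functions of $r$.

### 3.2 Preliminaries

**1) The Soft Maximum:** For $x\in\mathbb R^A$, let $f_\theta(x)=\theta\ln(\frac1A\sum_ae^{x_a/\theta})$. It lies between $\min_ax_a$ and $\max_ax_a$, and within $\theta\ln A$ of the latter. Its gradient is a probability vector, and differentiation gives
$$\|\nabla f_\theta(x)-\nabla f_\theta(y)\|_1\le\|x-y\|_\infty/\theta,\qquad |\partial_\theta f_\theta(x)|\le\ln A.\tag{1}$$

**2) Probabilistic Tools:** Let $\mathrm{Hel}^2(\mu,\nu)=\sum_x(\sqrt{\mu(x)}-\sqrt{\nu(x)})^2$. This quantity is convex, is subadditive over products, and is at least the squared total variation distance.

For a finite $T\subset\mathbb R^n$, let $g(T)$ and $w(T)$ denote $\mathbb E\max_{x\in T}\langle\xi,x\rangle$ when $\xi$ is standard Gaussian and uniform on $\{\pm1\}^n$, respectively. We use two standard facts (Ledoux and Talagrand, 1991, Chapters 3 and 4).

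- *Sudakov's inequality:* $T$ contains a Euclidean $\rho$-net of log-cardinality at most $Cg(T)^2/\rho^2$.
- *Contraction:* $g(T)\le\sqrt{2\ln(2n)}\,w(T)$.

## 4. The Annealed Unbiased Sketch

**1) Algorithm Overview:** We estimate a sequence of soft value functions without bias while lowering their temperature geometrically. Set
$$h=\lceil\lambda\rceil,\qquad b=(1-1/\ell)\lambda/h,\qquad\beta=e^{-b},$$
$$d_k=(1-\gamma)\beta^{k-1},\qquad\theta_k=\frac{d_k}{4\ell^2},\qquad M_\tau=\left\lceil2(144\ell^2)^2(\tau+1)^2\beta^{-2\tau}\right\rceil .$$
These choices satisfy
$$\tfrac14\min\{\lambda,1\}\le b\le\min\{\lambda,1\},\qquad\gamma\beta^{-h}=e^{-\lambda/\ell}.\tag{2}$$

> **Algorithm 1: $\mathsf{Value}(s,k)$**
>
> If $k\le0$, return $0$. Otherwise, run Algorithm 2 at temperature $\theta_k$ on independent copies of the vector $X$ with entries
> $$X_a=(1-\gamma)r(s,a)+\gamma\sum_{\tau=0}^{k-h-1}\frac1{M_\tau}\sum_{i=1}^{M_\tau}\big[\mathsf{Value}(s',j)-\mathsf{Value}(s',j-1)\big].$$
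> Here $j=k-h-\tau$. Each triple $(a,\tau,i)$ draws its own $s'\sim P(\cdot\mid s,a)$, and all recursive calls use fresh randomness.

**2) The Annealing Component:** The targets of Algorithm 1 are $U_k=0$ for $k\le0$ and
$$Q_k=(1-\gamma)r+\gamma PU_{k-h},\qquad U_k(s)=f_{\theta_k}(Q_k(s,\cdot))\qquad(k\ge1).$$

**Lemma 4.1.** *For $k\ge1$, we have $\|U_k-U_{k-1}\|_\infty\le d_k$ and $\|U_k-V_r\|_\infty\le8\beta^k$.*

**3) The Debiasing Component:** Let $q=\lceil\ell\rceil\ge3$. A *pilot of order $n$* is the coordinatewise median of $2q-1$ independent averages, each of $2^n$ copies of $X$. The tangent plane of $f_\theta$ at $m$ is
$$T_m(x)=f_\theta(m)+\langle\nabla f_\theta(m),x-m\rangle .$$

> **Algorithm 2: Unbiased soft maximum at temperature $\theta$**
>
> 1. Draw $J\ge0$ with $\Pr(J=n)=\nu_n=\frac23\,3^{-n}$.
> 2. From disjoint sets of copies, form pilots $m_0,m,m'$ of orders $0,J,J+1$, a single copy $X$, and an average $\bar X$ of $2^J$ copies.
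> 3. Return $Y=T_{m_0}(X)+\big(T_{m'}(\bar X)-T_m(\bar X)\big)/\nu_J$.

**Lemma 4.2.** *Suppose $\mathbb EX=\mu$ and $\operatorname{Var}X_a\le\theta^2$ for all $a$. Then $\mathbb EY=f_\theta(\mu)$ and $\operatorname{Var}Y\le(150\theta)^2$. The expected number of copies used is at most $21\ell$.*

Both lemmas are proved in Appendix A.

The draws of $J$ alone determine the shape of the recursion. An encoder can therefore sample and store all the states without knowing $r$, and a decoder can do the arithmetic later.

## 5. Theoretical Complexity Analysis

The three theorems below are proved in Appendices B, C and D.

**Theorem 5.1 (Upper Bound).** *For all $A$ and $\gamma$ there is a $p\le p_*(1+C\ln\ell/\ell)$ with the following property. For every $\epsilon\in(0,1)$, there is an $\epsilon$-accurate sketch consisting of at most $(500/\epsilon)^p$ states, obtained by simulation from $s_0$. In particular, $N(\epsilon)\le2(500/\epsilon)^p$.*

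**Theorem 5.2 (Lower Bounds for All Encodings).**

*(i) If $\epsilon\le\gamma/48$, then*
$$2N(\epsilon)+1\ge\max\Big\{c\gamma^2\epsilon^{-2},\ \tfrac12A^{\lfloor\ln(1/(24\epsilon))/\lambda\rfloor}\Big\}.$$
*Hence $\underline p\ge p_*$.*

*(ii) For fixed $\gamma$ and $A\to\infty$, we have $\underline p\ge(\ln A+(1-o(1))\ln\ln A)/\lambda$.*

**Theorem 5.3 (Sparsifiers and Convex Models).** *For fixed $A$ and $\gamma$, as $\epsilon\to0$,*
$$\ln N_{\rm sp}(\epsilon)=\frac{L^2}{\lambda}+O(L\ln L),\qquad\ln N_{\rm cvx}(\epsilon)\ge\frac{L^2}{2\lambda}-O(L\ln L).$$

**Corollary 5.4 (Memory and Sample Complexity).**

*(i) For fixed $\gamma$ and $A\to\infty$, both $\underline p$ and $\overline p$ equal $(\ln A+\Theta(\ln\ln A))/\lambda$.*

*(ii) For $\gamma\ge1/2$ and $\epsilon\le10^{-3}$, we have $\ln N(\epsilon)=\Theta(HL\ln A)$ with absolute constants. The same holds for the logarithm of the worst-case number of calls that an adaptive planner needs, when a call at $(s,a)$ returns $r(s,a)$ and a sampled successor.*

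*Proof.* The claims about sketches follow from Theorems 5.1 and 5.2, since $1/\lambda=\Theta(H)$ for $\gamma\ge1/2$. A planner can build and decode our sketch with at most $A+1$ calls per stored state. Conversely, in the deterministic tree of Appendix C, Step 2, any $t$ adaptive calls see a nonzero reward with probability at most $t/A^D$. So $t\ge A^D/2$, as in Kearns et al. (2002). ∎

**Remark 1.** The horizon drops out of the branching factor because $d_k/\theta_k=4\ell^2$. Averaging a number of increments polylogarithmic in $A$ brings their noise below the temperature. Lemma 4.2 then leaves no bias to accumulate.

**Remark 2.** Our decoder reads the rewards of polynomially many states, and Theorem 5.3 shows that no convex monotone decoder can do so. Yet $V_r(s_0)$ is itself convex and monotone in $r$. An estimator that reads so few rewards must give up one of these two properties of its target.

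## 6. Conclusion

For fixed $\gamma$ and large $A$, stochastic transitions raise the effective branching factor of an optimal sketch from $A$ to $A(\ln A)^{\Theta(1)}$. Requiring the summary to be a sparse MDP raises its size from polynomial to quasi-polynomial in $1/\epsilon$. We have not determined the exact sketch exponent for a fixed $A$, or the constant between $1/2$ and $1$ for convex models. The absolute constants in our algorithm are large and have not been optimized.

# Appendix

## A. Proofs for Section 4

### A.1 Proof of Lemma 4.1

We prove the increment bound by induction. It is trivial for $k\le0$. It holds for $k=1$ because $0\le U_1\le1-\gamma$. For $k\ge2$, (1) and (2) give
$$\|U_k-U_{k-1}\|_\infty\le\gamma d_{k-h}+(\theta_{k-1}-\theta_k)\ln A\le d_k\Big(e^{-b/\ell}+\frac{e^b-1}{4\ell}\Big)\le d_k .$$
The last step uses $e^{-x}\le1-x/2$ and $e^x-1\le2x$ on $[0,1]$.

So $U_k$ converges. Since $\theta_k\to0$, the limit solves the Bellman equation and equals $V_r$. By (2), $1-\beta\ge b/2\ge(1-\gamma)/8$, and therefore $\|U_k-V_r\|_\infty\le\sum_{j>k}d_j\le8\beta^k$. ∎

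### A.2 Proof of Lemma 4.2

**Step 1: Bound the fourth moment of a pilot.** Let $\sigma_n=\theta2^{-n/2}$, and let $m$ have order $n$. If $|m_a-\mu_a|>t\sigma_n$, then at least $q$ of the $2q-1$ averages deviate by more than $t\sigma_n$ in coordinate $a$. By Chebyshev's inequality and independence, this has probability at most $4^qt^{-2q}$. Since $A\le4^q$ and $q\ge3$,
$$\Pr(\|m-\mu\|_\infty>t\sigma_n)\le(4/t)^6\qquad(t\ge4).$$
Integrating gives $\mathbb E\|m-\mu\|_\infty^4\le3(4\sigma_n)^4\le(6\sigma_n)^4$.

**Step 2: Compare with the tangent plane at $\mu$.** Let $m$ have order at least $n$, and let $\bar X$ be an independent average of $2^n$ copies. Then
$$T_m(\bar X)-T_\mu(\bar X)=\big[T_m(\mu)-f_\theta(\mu)\big]+\langle\nabla f_\theta(m)-\nabla f_\theta(\mu),\bar X-\mu\rangle .$$
By (1), the bracket is at most $\|m-\mu\|_\infty^2/(2\theta)$ in absolute value. Given $m$, Minkowski's inequality and (1) bound the $L^2$ norm of the inner product by $\|m-\mu\|_\infty\sigma_n/\theta$. Step 1 now gives
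$$\|T_m(\bar X)-T_\mu(\bar X)\|_{L^2}\le(18+6)\sigma_n^2/\theta=24\theta\,2^{-n}.\tag{3}$$

**Step 3: Compute the moments and the cost.** By (3), $\|T_{m_0}(X)-f_\theta(\mu)\|_{L^2}\le25\theta$. Also by (3), the correction term in $Y$ has second moment at most
$$\sum_n(48\theta\,2^{-n})^2/\nu_n=6(48\theta)^2 .$$
Hence $\|Y-f_\theta(\mu)\|_{L^2}\le150\theta$.

Let $t_n=\mathbb E\,T_m(\mu)$ for a pilot of order $n$. Steps 1 and 2 show that $t_n\to f_\theta(\mu)$. Each tangent plane is affine and independent of its argument, so
$$\mathbb EY=t_0+\sum_{n\ge0}(t_{n+1}-t_n)=f_\theta(\mu).$$
Finally, $\mathbb E2^J=2$, so the expected number of copies is $7(2q-1)+3\le21\ell$. ∎

## B. Proof of Theorem 5.1

**Step 1: Bound the error.** We show by induction that $\mathsf{Value}(s,k)$ has mean $U_k(s)$ and standard deviation at most $150\theta_k$. This is trivial for $k\le0$.

For $k\ge1$, the sum in Algorithm 1 telescopes in expectation, so $\mathbb EX=Q_k(s,\cdot)$. By Lemma 4.1 and the induction hypothesis, each bracket has $L^2$ norm at most
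$$d_j+150(\theta_j+\theta_{j-1})\le36d_j .$$
By (2), $\gamma d_j\le\beta^{-\tau}d_k=4\ell^2\beta^{-\tau}\theta_k$. The brackets are independent, so
$$\operatorname{Var}X_a\le\sum_{\tau\ge0}\frac{(144\ell^2)^2\beta^{-2\tau}\theta_k^2}{M_\tau}\le\theta_k^2 .$$
Lemma 4.2 completes the induction.

**Step 2: Bound the expected size.** Let $c_0\ge2$ be an absolute constant, fixed below. Put
$$\kappa=\frac{c_0\ln\ell}{\ell},\qquad p=\frac{p_*(1+\kappa)}{1-1/\ell}\le p_*\Big(1+\frac{C\ln\ell}{\ell}\Big).$$
Let $n_k$ be the expected number of transitions sampled by $\mathsf{Value}(s,k)$. We claim that $n_k\le\beta^{-pk}$, which is trivial for $k\le0$.

By induction, a bracket at level $j\ge1$ costs $1+n_j+n_{j-1}\le3\beta^{-pj}$ in expectation. The number of copies of $X$ is independent of the copies themselves. Therefore
$$n_k\le63\ell A\sum_{\tau\ge0}M_\tau\beta^{-p(k-h-\tau)}\le\beta^{-pk}\cdot\frac{C\ell^5A\beta^{ph}}{(1-\beta^{p-2})^3},$$
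where $C$ does not depend on $c_0$.

Since $\lambda p_*\ge\ln A\ge\ell/3$, we have $A\beta^{ph}\le A^{-\kappa}\le\ell^{-c_0/3}$. By (2), $p_*b\ge1/6$. Hence $(p-2)b\ge\kappa/6\ge1/(6\ell)$, which gives $1-\beta^{p-2}\ge1/(12\ell)$. The last fraction in the display is thus at most $C\ell^{8-c_0/3}$. Because $\ell>2$, this is at most $1$ for a large enough $c_0$, and the claim follows.

**Step 3: Assemble the sketch.** Take the least $k$ with $\beta^k\le\epsilon/100$, so that $\beta^{-k}\le100e/\epsilon$. The expected absolute error of $\mathsf{Value}(s_0,k)$ is at most $8\beta^k+150\theta_k\le34\beta^k$.

Use the shared randomness to draw the shape of the recursion, conditioned on its having at most $2\beta^{-pk}$ transitions. This event has probability at least $1/2$, so conditioning at most doubles the expected error, which stays below $\epsilon$. The encoder stores $s_0$ and the sampled states, at most $1+2(100e/\epsilon)^p\le(500/\epsilon)^p$ in total. The decoder evaluates the recursion and clips the result to $[0,1]$. ∎

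## C. Proof of Theorem 5.2

Write $N=N(\epsilon)$. Consider an MDP whose states form a finite tree with $n$ absorbing leaves. For $z\in\{0,1\}^n$, let $F(z)$ be its optimal value when leaf $i$ has reward $z_i$ and all other rewards are zero.

**Step 1: Reduce bits to reward queries.**

**Lemma C.1.** *There is a randomized procedure that chooses a set $I$ of at most $2N+1$ leaves independently of $z$, reads only $z_I$, and estimates $F(z)$ with expected absolute error at most $2\epsilon$ for every $z$.*

*Proof.* Let the tree have $S_0$ states. Replace leaf $i$ by $K$ absorbing copies $(i,1),\dots,(i,K)$, where $K$ will tend to infinity. For $x\in[K]^n$, let the kernel $P_x$ send the transitions into leaf $i$ to $(i,x_i)$. A table $y\in\{0,1\}^{n\times K}$ assigns rewards to the copies.

Draw $x$ uniformly, and draw $y$ uniformly subject to $y_{i,x_i}=z_i$ for all $i$. The optimal value is then $F(z)$. An optimal sketch estimates it with expected error at most $\epsilon$, using at most $(S_0K)^N$ possible messages.

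Fix the shared randomness. The messages partition $[K]^n$ into classes, which we split into cells as follows. While the remainder $R$ of a class is nonempty, choose an inclusion-maximal set $I$ for which some $\alpha$ satisfies
$$\Pr_{x\in R}(x_I=\alpha)\ge K^{-|I|/2},$$
and remove the cell $\{x\in R:x_I=\alpha\}$. Such an $I$ exists because the empty set qualifies. The cells have two properties.

*(a) Few coordinates are fixed.* When a cell is removed, $|R|K^{-|I|/2}\le K^{n-|I|}$. The remainders are nested, so the cells with $|I|\ge2N+1$ cover at most $K^{n-N-1/2}$ points of each class. Their total probability is at most $S_0^NK^{-1/2}$, which tends to zero.

*(b) The other rows of $y$ are almost uniform.* By maximality, within a cell each value of $x_E$ has probability at most $K^{-|E|/2}$, for every $E\subseteq I^c$. Given the cell, the rows of $y$ outside $I$ are independent of the rows in $I$. Their density with respect to the uniform law is
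$$\Lambda(y)=\mathbb E_x\prod_{i\notin I}2\cdot\mathbf 1\{y_{i,x_i}=z_i\}.$$
For independent $x,x'$ in the cell,
$$\mathbb E_{\rm unif}\Lambda^2=\mathbb E\,2^{\#\{i\notin I:\,x_i=x_i'\}}=\sum_{E\subseteq I^c}\Pr(x_E=x'_E)\le(1+K^{-1/2})^n\to1 .$$
So these rows are within $o(1)$ of uniform in total variation, uniformly over cells and $z$.

The procedure draws the shared randomness and $x$, and finds the cell of $x$. If $|I|\ge2N+1$, it reads nothing and outputs $0$. Otherwise it reads $z_I$, draws the rows in $I$ from their correct law and the other rows uniformly, and runs the decoder. By (a) and (b), its expected error is at most $\epsilon+o(1)$. ∎

**Step 2: Prove part (i).** Suppose that two laws $\mathcal P^1,\mathcal P^0$ of $z$ and two numbers $v^1,v^0$ satisfy
$$\mathbb E_{\mathcal P^i}|F(z)-v^i|\le\epsilon\quad(i=0,1),\qquad v^1-v^0\ge24\epsilon .$$
By Markov's inequality, thresholding the estimate of Lemma C.1 at the midpoint errs with probability at most $1/4$ under each law. Hence some fixed $I$ with $|I|\le2N+1$ satisfies
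$$\mathrm{TV}(\mathcal P^1_I,\mathcal P^0_I)\ge\tfrac12,\qquad\mathrm{Hel}^2(\mathcal P^1_I,\mathcal P^0_I)\ge\tfrac14.\tag{4}$$

First, let every action at the root move uniformly to one of sufficiently many leaves. Let the $z_i$ be independent Bernoulli variables with mean $\frac12+12\epsilon/\gamma$ under $\mathcal P^1$ and $\frac12-12\epsilon/\gamma$ under $\mathcal P^0$. Then $\mathrm{Hel}^2\le C|I|\epsilon^2/\gamma^2$, and (4) gives the first bound.

Second, take the deterministic $A$-ary tree of depth $D=\lfloor\ln(1/(24\epsilon))/\lambda\rfloor$. Compare $z=0$ with a single uniformly placed $1$. The values differ by $\gamma^D\ge24\epsilon$, and $\mathrm{TV}=|I|/A^D$. This gives the second bound.

**Step 3: Construct the instance for part (ii).** Let $A$ be large and $\eta=1/\ln A$. Take a tree of depth $D$ in which each action at each internal node leads uniformly to its own $W$ children. Mark the nodes from the top down:

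- Each child of an unmarked node is marked independently with probability $\eta$.
- A marked node picks one action uniformly and marks all children of that action. Its other children are marked independently with probability $\eta$.

Let $z$ indicate the marked leaves. Let $\mathcal P^1$ and $\mathcal P^0$ be its laws for a marked and an unmarked root.

As $W\to\infty$, induction and the law of large numbers show that the value of a node of height $k$ converges in $L^1$ to $v_k^1$ if it is marked and to $v_k^0$ otherwise, where
$$v_0^1=1,\quad v_0^0=0,\quad v^1_{k+1}=\gamma v_k^1,\quad v^0_{k+1}=\gamma\big(\eta v_k^1+(1-\eta)v_k^0\big).$$
The gap at the root is $(\gamma(1-\eta))^D$. Choose the largest $D$ for which this is at least $24\epsilon$, and then choose $W$ large. Now (4) applies to some set $I$.

**Step 4: Bound the information that reaches the root.** For a node $u$, let $\mathcal P_u^1$ and $\mathcal P_u^0$ be the laws of the coordinates of $z_I$ below $u$, given that $u$ is marked or unmarked. Let $e_u=\mathrm{Hel}^2(\mathcal P^1_u,\mathcal P^0_u)$. At a leaf, $e_u=2\cdot\mathbf 1\{u\in I\}$.

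Let $\phi(t)=t\ln t-t+1$. Checking the limits at $0$, $1$ and $\infty$ shows that
$$c\,\phi(t)\le(\sqrt t-1)^2\ln(e+t)\le C\phi(t)\qquad(t\ge0).\tag{5}$$

Fix an internal node $u$. For an action $a$, let $\Lambda_a$ be the likelihood ratio of $\bigotimes_v\mathcal P_v^1$ to $\bigotimes_v(\eta\mathcal P_v^1+(1-\eta)\mathcal P_v^0)$, where $v$ ranges over the children of $a$. Under $\mathcal P_u^0$, the $\Lambda_a$ are independent with mean one. Moreover, $d\mathcal P_u^1/d\mathcal P_u^0=\frac1A\sum_a\Lambda_a$.

The quantity $\mathbb E\phi(\Lambda_a)$ is a relative entropy, so it is additive over the children. Each child's likelihood ratio is at most $1/\eta$. By (5) and the convexity of $\mathrm{Hel}^2$,
$$\mathbb E\phi(\Lambda_a)\le C\ln(1/\eta)\sum_{v\text{ child of }a}e_v.\tag{6}$$

Split $\Lambda_a-1=X_a+Z_a$, where $X_a=(\Lambda_a-1)\mathbf 1\{\Lambda_a\le A\}$. By (5),
$$X_a^2\le\frac{CA}{\ln A}\,\phi(\Lambda_a),\qquad0\le Z_a\le\frac{C}{\ln A}\,\phi(\Lambda_a).$$
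Put $x=\frac1A\sum_a(X_a-\mathbb EX_a)$ and $y=\frac1A\sum_a(Z_a-\mathbb EZ_a)$, so that $\frac1A\sum_a\Lambda_a=1+x+y$. We have
$$(\sqrt{1+x+y}-1)^2\le\min\{(x+y)^2,|x+y|\}\le4x^2+2|y|.$$
Taking expectations, and using independence and (6),
$$e_u\le\frac4{A^2}\sum_a\mathbb EX_a^2+\frac4A\sum_a\mathbb EZ_a\le\frac1G\sum_{v\text{ child of }u}e_v,\qquad G=\frac{A\ln A}{C\ln(1/\eta)} .$$

Iterating this bound and applying (4) gives $2N+1\ge G^D/8$. Letting $\epsilon\to0$,
$$\underline p\ge\frac{\ln G}{\lambda-\ln(1-\eta)}=\frac{\ln A+(1-o(1))\ln\ln A}{\lambda}.\qquad∎$$

## D. Proof of Theorem 5.3

In this appendix, $O(\cdot)$ may depend on $A$ and $\gamma$.

**Step 1: Prove the upper bound.** We use sparse sampling with depth-dependent widths (Kearns et al., 2002). Let $D=\lceil\ln(2/\epsilon)/\lambda\rceil$. At each node of depth $t<D$, sample $m_t=\lceil AD^2\gamma^{2t}\epsilon^{-2}\rceil$ successors per action. Send the nodes of depth $D$ to the sink.

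Let $e_t$ be the worst expected absolute error at depth $t$, so $e_D\le1$. For each action, the estimated values of the children are i.i.d. in $[0,1]$, and their mean is within $e_{t+1}$ of $(PV_r)(s,a)$. Hence $e_t\le\gamma(\frac12\sqrt{A/m_t}+e_{t+1})$, which gives $e_0\le\epsilon$. The logarithm of the number of nodes is
$$\sum_{t<D}2(L-\lambda t)+O(L\ln L)=L^2/\lambda+O(L\ln L).$$

**Step 2: Prove a branching lemma.** The hard MDP is a tree of depth $D$ with absorbing leaves, where $D$ is chosen anew in Steps 3 and 4. Each internal node has two groups of $W$ children. The first action moves uniformly into one group, and every other action moves uniformly into the other.

A *policy* $\pi$ chooses a group at each internal node. A node is *$\pi$-consistent* if the path to it uses only chosen groups. A *flow* is a nonnegative function $\mu$ on the nodes that equals $1$ at the root and, at each internal node, is at least its sum over the children. Write $\mu^t$ for its restriction to depth $t$.

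**Lemma D.1.** *Let $\eta=1/(16D)$, and let $\Pi$ contain at least $3/4$ of all policies. For each $\pi\in\Pi$, let $\mu_\pi$ be a flow with mass at least $1-\eta$ on the $\pi$-consistent leaves. Suppose that, at each depth, these flows are supported on a common set of at most $n$ nodes. Put $w_t=w(\{\mu_\pi^t:\pi\in\Pi\})$. If integers $m_1,\dots,m_D\ge\eta^{-3}$ satisfy*
$$m_tw_t^2\ln(2n)\le c\eta^4$$
*for a small enough absolute constant $c$, then $n>m_1\cdots m_D$.*

*Proof.* At every depth, $\mu_\pi$ has total mass at most $1$ and inconsistent mass at most $\eta$. Let $k_t=m_1\cdots m_t$, and let $\mathrm{top}_k$ denote the sum of the $k$ largest entries of a vector. Suppose that $n\le k_D$. Then $\mathrm{top}_{k_D}(\mu_\pi^D)\ge1-\eta$.

We claim that, for each $t\ge2$,
$$\mathrm{top}_{k_{t-1}}(\mu_\pi^{t-1})\ge\mathrm{top}_{k_t}(\mu_\pi^t)-8\eta\tag{7}$$
holds for all $\pi\in\Pi$ outside a set containing at most an $\eta$ fraction of all policies.

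By Section 3.2, the set $\{\mu^t_\pi:\pi\in\Pi\}$ contains an $(\eta/\sqrt{k_t})$-net $\mathcal C$ with
$$\ln|\mathcal C|\le C\ln(2n)\,w_t^2k_t/\eta^2\le\eta^2k_{t-1}.$$
For $x\in\mathcal C$, let $\tilde x$ keep the $k_t$ largest entries of $x$ and set the rest to zero. For a node $u$ of depth $t-1$, let $x_u$ be the $\tilde x$-mass of its children. Call $u$ *light* if $x_u\le1/k_{t-1}$, and *heavy* otherwise. There are at most $k_{t-1}$ heavy nodes.

For a uniformly random $\pi$, let $Z_x$ be the total $\tilde x$-mass in the unchosen groups of light nodes. It is a sum of independent terms, the term of $u$ lying in $[0,x_u]$. Its mean is $\frac12\sum_{\rm light}x_u$, and $\sum_{\rm light}x_u^2\le1/k_{t-1}$. By Hoeffding's inequality and a union bound,
$$Z_x\ge\tfrac12\sum_{\rm light}x_u-\eta\qquad\text{for all }x\in\mathcal C,\tag{8}$$
except with probability at most $|\mathcal C|e^{-2\eta^2k_{t-1}}\le e^{-1/\eta}\le\eta$.

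Take $\pi\in\Pi$ satisfying (8), and let $x$ be the net point nearest to $\mu_\pi^t$. On any $k_t$ coordinates, these two vectors are within $\eta$ in $\ell_1$ distance. This has three consequences:

- The total mass of $\tilde x$ is at least $\mathrm{top}_{k_t}(\mu_\pi^t)-\eta$.
- The inconsistent mass of $\tilde x$ is at most $2\eta$. So $Z_x\le2\eta$, and (8) gives $\sum_{\rm light}x_u\le6\eta$.
- The $\mu_\pi$-mass of the heavy nodes is at least $\sum_{\rm heavy}x_u-\eta$.

Together these prove (7).

Applying (7) for $t=D,\dots,2$, we find that more than half of all policies lie in $\Pi$ and satisfy $\mathrm{top}_{k_1}(\mu_\pi^1)\ge1/2$. Two of them, $\pi$ and $\pi'$, choose different groups at the root. Some set of at most $k_1$ nodes in the group of $\pi$ then has $\mu_\pi$-mass at least $1/2-\eta$ and $\mu_{\pi'}$-mass at most $\eta$. Hence
$$\|\mu_\pi^1-\mu_{\pi'}^1\|_2\ge\frac1{4\sqrt{m_1}}.$$
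For a two-point set $T$, the width $g(T)$ is at least a third of the distance between the points. By contraction, $2\ln(2n)w_1^2m_1\ge1/144$, which contradicts the hypothesis. ∎

In the remaining steps we may assume $\ln(2n)\le L^3$, since otherwise the claimed bounds already hold for large $L$. We also use the following observation. Assign independent uniform signs $\xi$ to the nodes of a depth $t\ge1$. In the true MDP, the largest expected sign that a policy can reach has $L^1$ norm at most $2^D/\sqrt W$. Indeed, each group average has $L^1$ norm at most $W^{-1/2}$, and each maximum over two groups at most doubles this bound. We choose $W$ so that $2^D/\sqrt W\le\epsilon$.

**Step 3: Apply the lemma to sparsifiers.** Let $D=\lfloor(L-7\ln L)/\lambda\rfloor$. A reward at depth $t$ has weight $a_t=(1-\gamma)\gamma^t$ for $t<D$, and $a_D=\gamma^D$. We use two kinds of random reward:

- For a uniform $\pi$, let $r_\pi$ be the indicator of the $\pi$-consistent nodes. Its optimal value is $1$.
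- For $1\le t\le D$, let $r_{t,\xi}$ equal $(1+\xi_u)/2$ at each node $u$ of depth $t$, and $0$ elsewhere. Its optimal value is within $\epsilon$ of $a_t/2$ in $L^1$.

Take an $\epsilon$-accurate sparsifier of size $n$. By averaging, it has a realization for which
$$\mathbb E_\pi|\hat F(r_\pi)-1|+\sum_{t=1}^D\mathbb E_\xi|\hat F(r_{t,\xi})-a_t/2|\le\delta:=(2D+1)\epsilon .$$
Let $\Pi=\{\pi:\hat F(r_\pi)\ge1-4\delta\}$. By Markov's inequality, $\Pi$ contains at least $3/4$ of all policies.

For $\pi\in\Pi$, run an optimal policy of the sparsifier for $r_\pi$, and let $\mu_\pi(u)$ be its probability of visiting label $u$. This is a flow. Since $\sum_{t=0}^Da_t=1$, its consistent mass at depth $t$ is at least $1-4\delta/a_t$.

The same policy is available for the reward $r_{t,\xi}$. Thus, for every $\pi\in\Pi$,
$$\hat F(r_{t,\xi})\ge\frac{a_t}2\Big(1-\frac{4\delta}{a_t}+\langle\xi,\mu_\pi^t\rangle\Big).$$
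Maximizing over $\pi$ and averaging over $\xi$ gives $w_t\le6\delta/a_t=O(L\epsilon/\gamma^t)$.

Set $m_t=\lfloor(\gamma^t/\epsilon)^2L^{-10}\rfloor$. We have $\gamma^D/\epsilon\ge L^7$ and $\eta=\Theta(1/L)$. Therefore $4\delta/a_D=O(L^{-6})$, $m_t\ge L^4-1$, and $m_tw_t^2\ln(2n)=O(L^{-5})$. So Lemma D.1 applies for large $L$, and
$$\ln n\ge\sum_{t=1}^D2(L-\lambda t)-O(L\ln L)=L^2/\lambda-O(L\ln L).$$

**Step 4: Apply the lemma to convex models.** Now let $D=\lfloor L/(2\lambda)\rfloor$, and let $\hat F$ be an $\epsilon$-accurate convex model of size $n$. For $x\in[-1,1]^{\rm leaves}$, let $r_x$ equal $(1+x)/2$ on the leaves and zero elsewhere. Define $\Phi(x)=2\gamma^{-D}\hat F(r_x)-1$.

Let $x_\pi$ equal $-1/2$ on the $\pi$-inconsistent leaves and $0$ on the others. Let $\xi^t$ give each leaf the random sign of its ancestor at depth $t$. On this scale, the true values at $0$, $x_\pi$ and $x_\pi-\frac12\mathbf 1$ are $0$, $0$ and $-\frac12$. By averaging, some realization satisfies
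$$\mathbb E_\pi\Big[|\Phi(0)|+|\Phi(x_\pi)|+\big|\Phi(x_\pi-\tfrac12\mathbf 1)+\tfrac12\big|\Big]+\sum_{t=1}^D\mathbb E|\Phi(\xi^t)|\le\delta=O(L\epsilon/\gamma^D).$$
Let $\Pi$ be the set of policies for which the bracket is at most $4\delta$. It contains at least $3/4$ of all policies.

For $\pi\in\Pi$, let $g_\pi$ be a subgradient of $\Phi$ at the interior point $x_\pi$. It is nonnegative by monotonicity, and it is supported on the at most $n$ leaves that $\Phi$ depends on. The subgradient inequality, applied in turn at $0$, at $x_\pi-\frac12\mathbf 1$ and at $\xi^t$, gives
$$g_\pi(\text{inconsistent leaves})\le16\delta,\qquad\|g_\pi\|_1\ge1-16\delta\ge\tfrac12,\qquad\langle g_\pi,\xi^t\rangle\le\Phi(\xi^t)+4\delta .$$

Normalize $g_\pi$ to a probability vector, and sum it over subtrees to obtain a flow $\mu_\pi$. Its inconsistent mass is at most $32\delta$, and $w_t\le10\delta$ for every $t$. Since $\gamma^D/\epsilon\ge e^{L/2}$, Lemma D.1 applies for large $L$ with $m_t=\lfloor(\gamma^D/\epsilon)^2L^{-10}\rfloor$. Hence
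$$\ln n\ge D\big(L-O(\ln L)\big)=\frac{L^2}{2\lambda}-O(L\ln L).\qquad∎$$
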